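# Strong convergence and its failure for the unanchored relaxed inertial forward-backward-forward algorithm on ℓ¹ balls, with an application to compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed inertial forward-backward-forward algorithm converges weakly for monotone inclusions, and an anchor term is usually added to obtain strong convergence. Under standard conditions on the parameters, we show that compressed sensing on the $\ell^1$ ball of $\ell^2$ needs no anchor: the iterates converge strongly for every bounded sensing operator, data vector and noise level. This fails on the nonnegative part of the ball, where, with infinitely many measurements, the iterates can stay a fixed distance away from the solution set. We characterize the asymmetric $\ell^1$ balls with finite weights on which strong convergence holds for all affine monotone operators. We also characterize the sensing operators for which it holds for all split feasibility problems on the $\ell^1$ ball.

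*AMS subject classification:* 47J25, 47H05, 65J22, 90C25.

*Keywords:* Monotone inclusion, split feasibility, forward-backward-forward method, sparsity constraint, strong convergence.

## 1 Introduction

This paper studies when a weakly convergent splitting method converges strongly without modification. We consider the monotone inclusion problem

$$\boxed{\text{find } x^*\in\mathcal H \text{ such that } 0\in Ax^*+N_C(x^*),}\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $N_C$ is the normal cone operator of a nonempty bounded closed convex set $C$. The solution set is denoted by $S$.

**Example 1.1** Let $\Phi:\mathcal H\to\mathcal H_2$ be a bounded linear operator into a second Hilbert space, and let $Q\subset\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) [1, 2] asks for $x\in C$ with $\Phi x\in Q$. Put

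$$f(x)=\tfrac12\operatorname{dist}(\Phi x,Q)^2,\qquad A=\nabla f=\Phi^*(I-P_Q)\Phi .\tag{1.2}$$

Then $S$ is the set of minimizers of $f$ on $C$, and it equals $C\cap\Phi^{-1}(Q)$ when the SFP is consistent. In compressed sensing with a countable dictionary, $\mathcal H=\ell^2$ and $C$ is an $\ell^1$ ball. The set $Q$ is a singleton $\{y\}$, or a ball around $y$ whose radius is the noise level.

Tseng's forward-backward-forward (FBF) method [3] and its relaxed inertial version [4] converge weakly to a solution of (1.1). Gibali and Thong [5] obtained strong convergence by adding Mann-type and viscosity-type terms. Tan and Qin [6] recently proposed two self-adaptive schemes and tested both on Example 1.1 with an $\ell^1$ ball. The first, recalled as Algorithm 3.1 below, converges weakly. The second converges strongly, because its inertial step is anchored at the origin:

$$d_n=(1-\delta_n)\big(t_n+\gamma_n(t_n-t_{n-1})\big),\qquad \delta_n\to0,\quad \sum_n\delta_n=\infty .$$

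This raises a question about their application. *On the $\ell^1$ ball, is the anchor needed for strong convergence?*

For general sets, unanchored methods can fail to converge strongly. Hundal [7] constructed a cone and a hyperplane for which alternating projections converge only weakly; see also [8, 9] and the recent examples in [10, 11]. His cone is designed for this purpose, so it does not decide the question for the constraints used in sparse recovery.

On the positive side, Daubechies, Defrise and De Mol [12] proved strong convergence of iterative soft thresholding for the $\ell^1$-penalized problem. The closest result for the constrained problem is due to Daubechies, Fornasier and Loris [13], who studied the iteration

$$x_{n+1}=P_C\big(x_n-\psi_n\Phi^*(\Phi x_n-y)\big)$$

on an $\ell^1$ ball. Their proof of strong convergence assumes that the constrained minimizers are not unconstrained minimizers. Bredies and Lorenz [14] obtained a linear rate under an injectivity condition, for data outside $\Phi(C)$. Both settings exclude the consistent SFP. In that case the limit may have $\ell^1$ norm smaller than the radius. It is still not an interior point, since the ball has empty interior in $\ell^2$.

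We prove the following for Algorithm 3.1, under the parameter condition (C3) of Section 3.

1. On the $\ell^1$ ball, and on group, frame and nuclear norm balls, the iterates converge strongly in each of three cases: $A$ is affine; $A$ is given by (1.2) with $Q$ a ball; $A$ has finite-dimensional range (Theorem 3.4).
2. On an asymmetric $\ell^1$ ball with finite weights at least $1$, they converge strongly for all affine monotone $A$ if and only if the ball is compact or its asymmetry is bounded. On the nonnegative $\ell^1$ ball they can fail to do so for a one-sparse signal, exact data, infinitely many orthonormal measurements and a zero starting point (Theorem 3.6).
3. On the $\ell^1$ ball, they converge strongly for all closed convex $Q$ if and only if the row space of $\Phi$ is diffuse in the sense of Definition 2.2 (Theorem 3.7).

Several ingredients are borrowed. Strong convergence under oddness goes back to Bruck [15] and to Baillon, Bruck and Reich [16]. Its extension to approximate symmetry is due to Brézis and Browder [17], Gripenberg [18] and Okochi [19], and Lemma 3.3(ii) adapts their argument to variable steps. The use of the Kadec–Klee property is familiar from sparse regularization. The counterexamples use Hundal's curve of quarter circles, but control the iterates through an energy inequality instead of computing them.

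Section 2 collects definitions and auxiliary lemmas. Section 3 proves the convergence theorem and the two characterizations. Section 4 applies them to signal recovery, the CQ algorithm and alternating projections. Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence. In $\ell^2$, the canonical basis is $(e_i)$, the unit $\ell^1$ ball is $\mathbb B_1$, and $\mathbb B_1^+=\{x\in\mathbb B_1:x\ge0\}$.

**Definition 2.1** A lower semicontinuous, convex, positively homogeneous function $\Omega:\mathcal H\to[0,\infty]$ with $\Omega(0)=0$ is a *sparsity gauge* if, for some $\kappa\ge1$:

- **(G1)** $\|x\|\le\kappa\,\Omega(x)$ for all $x$;
- **(G2)** $\Omega(-x)\le\kappa\,\Omega(x)$ for all $x$;
- **(G3)** if $x_n\rightharpoonup x$ and $\Omega(x_n)\to\Omega(x)<\infty$, then $x_n\to x$.

Its *ball* is $\{x:\Omega(x)\le1\}$. Positive multiples of a sparsity gauge are sparsity gauges, so the radius plays no role.

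**Example 2.1** For weights with $1\le\alpha_i\le\beta_i\le\infty$ and $\alpha_i<\infty$, define on $\ell^2$

$$\Omega_{\alpha,\beta}(x)=\sum_{i:\,x_i>0}\alpha_ix_i+\sum_{i:\,x_i<0}\beta_i|x_i|.\tag{2.1}$$

The ordering $\alpha_i\le\beta_i$ can always be arranged by changing signs of coordinates. The ball is $\mathbb B_1$ for $\alpha_i=\beta_i=1$, and $\mathbb B_1^+$ for $\alpha_i=1$, $\beta_i=\infty$.

If $\sup_i\beta_i/\alpha_i<\infty$, then (2.1) is a sparsity gauge. Indeed, under the hypothesis of (G3), each term of the series converges and so does its sum. The tails are therefore uniformly small, which gives $\|x_n-x\|_1\to0$.

The same argument applies to $\sum_i\|x_{F_i}\|$, for a partition of $\mathbb N$ into finite sets $F_i$. It also applies to $\|\Psi x\|_1$, for a linear map $\Psi:\mathcal H\to\ell^2$ that is bounded and bounded below. The nuclear norm on the Hilbert–Schmidt operators is a sparsity gauge too: convergence in the weak operator topology, together with convergence of the nuclear norms, implies convergence in nuclear norm [20].

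**Definition 2.2** Let $C$ be the ball of a sparsity gauge and $W\subset\mathcal H$ a linear subspace. Put

$$|w|_*=\sup_{x\in C}|\langle w,x\rangle|,\qquad d_*(x,W)=\inf_{w\in W}|x-w|_* .$$

We call $W$ *diffuse* if every sequence $x_i\in C-C$ with $x_i\rightharpoonup0$ and $d_*(x_i,W)\to0$ satisfies $x_i\to0$.

By (G1), $d_*(\cdot,W)$ is a continuous seminorm. For $C=\mathbb B_1$ we have $|\cdot|_*=\|\cdot\|_\infty$.

The first three lemmas are standard.

**Lemma 2.1** [21] *If $A$ is monotone and continuous and $C$ is nonempty, bounded, closed and convex, then $A+N_C$ is maximal monotone and has a zero. Its graph is sequentially closed in the weak × strong topology.*

**Lemma 2.2** [22] *Let $S\neq\emptyset$. If $\lim_n\|z_n-q\|$ exists for each $q\in S$, and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3** (Gliding hump) *Every weakly null sequence in $\ell^2$ has a subsequence $\{x_i\}$ for which there are pairwise disjoint finite sets $F_i$ with $\|x_i-x_i\mathbf 1_{F_i}\|\le2^{-i}$.*

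The next lemma compensates for the absence of interior points.

**Lemma 2.4** *Let $C$ be the ball of a sparsity gauge and let $\Omega(q)<1$. There is $K_q>0$ such that, for all $x,g\in C$ and $b\in N_C(g)$,*

$$|\langle b,x-q\rangle|\le K_q\langle b,g-q\rangle,\qquad |b|_*\le2K_q\langle b,g-q\rangle .\tag{2.2}$$

*In particular, every $b\in N_C(q)$ is orthogonal to $C-q$.*

*Proof* Put $c=(1-\Omega(q))/(\Omega(q)+\kappa)\in(0,1]$. For $x\in C$,

$$\Omega\big(q-c(x-q)\big)\le(1+c)\Omega(q)+c\kappa=1 .$$

Testing $b\in N_C(g)$ at this point and at $x$ gives

$$-c\langle b,x-q\rangle\le\langle b,g-q\rangle,\qquad\langle b,x-q\rangle\le\langle b,g-q\rangle .$$

This is the first estimate, with $K_q=1/c$. The second follows from $0\in C$ and $\langle b,x\rangle=\langle b,x-q\rangle-\langle b,0-q\rangle$. The last assertion is the case $g=q$. ∎

**Lemma 2.5** *Every finite-dimensional subspace $W$ is diffuse.*

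*Proof* Let $\{x_i\}$ be as in Definition 2.2, and choose $w_i\in W$ with $|x_i-w_i|_*\to0$. Then $\langle w_i,x\rangle\to0$ for each $x\in C$. Let $X$ be the closed span of $C$. The functionals $\langle\cdot,x\rangle$, $x\in C$, separate the points of the finite-dimensional space $P_XW$, so $P_Xw_i\to0$. Hence

$$\|x_i\|^2\le2|x_i-w_i|_*+\|P_Xw_i\|\,\|x_i\|\to0 .\qquad∎$$

## 3 Main results

We first establish strong convergence on the balls of sparsity gauges, and then show where it stops. The following conditions are assumed throughout.

- **(C1)** $C$ is nonempty, bounded, closed and convex.
- **(C2)** $A$ is monotone and $L$-Lipschitz continuous.
- **(C3)** $\psi_1>0$, $\eta\in(0,1)$, $\gamma\in[0,1)$, $\sigma\in(0,1]$, $\xi_n\ge1$, $\tau_n\ge0$, $\sum_n(\xi_n-1+\tau_n)<\infty$, and

$$\sigma(1+\eta)(1-\gamma+2\gamma^2)<2(1-\gamma)^2 .\tag{3.1}$$

**Remark 3.1** Inequality (3.1) is the condition of [4]. It holds for the values $\eta=0.5$, $\gamma=0.2$, $\sigma=0.9$ used in [6]. The condition printed in [6] differs, because the denominator in [6, (3.10)] should be squared. With the square restored, that condition implies (3.1). The nonsummable choice $\tau_n=1/(n+1)$ in the experiments of [6] is not covered by (C3).

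**Algorithm 3.1** (Tan and Qin [6], for the operator $N_C$)

**Initialization:** Choose parameters satisfying (C3) and points $t_0,t_1\in\mathcal H$.

**Iterative steps:** For $n\ge1$, compute

$$\begin{cases}d_n=t_n+\gamma(t_n-t_{n-1}),\\ g_n=P_C(d_n-\psi_nAd_n),\\ u_n=g_n-\psi_n(Ag_n-Ad_n),\\ t_{n+1}=(1-\sigma)d_n+\sigma u_n,\end{cases}$$

$$\psi_{n+1}=\min\Big\{\frac{\eta\|d_n-g_n\|}{\|Ad_n-Ag_n\|},\ \xi_n\psi_n+\tau_n\Big\}.\tag{3.2}$$

The quotient in (3.2) is read as $+\infty$ when $Ad_n=Ag_n$. We omit the stopping test $g_n=d_n$ of [6]. It implies $g_n\in S$, and is never met in our counterexamples.

### 3.1 Strong convergence of Algorithm 3.1

Set

$$V_n=t_n-t_{n-1},\qquad z_n=t_n+\frac{\gamma}{1-\gamma}V_n,\qquad v_n=\frac{d_n-u_n}{\psi_n},\qquad\lambda_n=\frac{\sigma\psi_n}{1-\gamma},$$

and $D_n=\|d_n-g_n\|^2+\|V_n\|^2$. The next lemma is a version of the usual energy estimate, with constants that are uniform over problems.

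**Lemma 3.2** *There are positive constants $\theta,c_0,K,N_0$, depending only on $L$ and the parameters in (C3), with the following property. For each run of Algorithm 3.1 there is a set $\mathcal N$ of at most $N_0$ indices such that the energy*

$$E_n(q)=(1-\gamma)^2\|z_n-q\|^2+(\gamma^2+\theta)\|V_n\|^2$$

*satisfies, for all $q\in\mathcal H$ and $n\ge1$,*

$$E_{n+1}(q)+c_0D_n\le E_n(q)-2(1-\gamma)^2\lambda_n\langle v_n,g_n-q\rangle+K\mathbf 1_{\mathcal N}(n)\|d_n-g_n\|^2 .\tag{3.3}$$

*Moreover,*

$$\|v_n\|^2+\|z_n-g_n\|^2+\|z_{n+1}-g_n\|^2+\|t_n-g_n\|^2\le KD_n,\tag{3.4}$$

*and*

$$\begin{gathered}z_{n+1}=z_n-\lambda_nv_n,\qquad g_n\in C,\qquad v_n\in Ag_n+N_C(g_n),\\ 0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty,\qquad\sum_n\big(\|v_n\|^2+\|z_n-g_n\|^2\big)<\infty .\end{gathered}\tag{3.5}$$

*Proof* By (3.2),

$$\underline\psi:=\min\{\psi_1,\eta/L\}\le\psi_n\le\overline\psi:=\Big(\psi_1+\sum_j\tau_j\Big)\prod_j\xi_j .$$

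The increases of $\{\psi_n\}$ sum to at most $\sum_n((\xi_n-1)\overline\psi+\tau_n)$. Its decreases therefore sum to at most this number plus $\psi_1$.

Fix $\eta'\in(\eta,1)$ for which (3.1) still holds. Let $\mathcal N$ be the set of $n$ with $\psi_n\|Ad_n-Ag_n\|>\eta'\|d_n-g_n\|$. For $n\in\mathcal N$ we have $\psi_n-\psi_{n+1}\ge(1-\eta/\eta')\underline\psi$. This bounds the cardinality of $\mathcal N$.

Put $G_n=\sigma\psi_nv_n=d_n-t_{n+1}$. Then

$$V_{n+1}=\gamma V_n-G_n,\qquad z_{n+1}=z_n-\frac{G_n}{1-\gamma},\qquad z_n-d_n=\frac{\gamma^2}{1-\gamma}V_n .$$

Together with $\|G_n\|\le(1+\overline\psi L)\|d_n-g_n\|$, these identities give (3.4). They also give

$$(1-\gamma)^2\big(\|z_{n+1}-q\|^2-\|z_n-q\|^2\big)=-2(1-\gamma)\langle G_n,d_n-q\rangle-2\gamma^2\langle G_n,V_n\rangle+\|G_n\|^2 .$$

Convexity of the squared norm and Young's inequality yield

$$\|V_{n+1}\|^2\le\gamma\|V_n\|^2+\frac{\|G_n\|^2}{1-\gamma},\qquad-2\langle G_n,V_n\rangle\le(1-\gamma)\|V_n\|^2+\frac{\|G_n\|^2}{1-\gamma}.$$

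Define $\nu=1/(\sigma(1+\eta'))$ and $2\theta=2\nu(1-\gamma)^2-(1-\gamma+2\gamma^2)>0$. Combining the last two displays,

$$\begin{aligned}E_{n+1}(q)-E_n(q)\le{}&-2(1-\gamma)\langle G_n,g_n-q\rangle-2(1-\gamma)\big(\langle G_n,d_n-g_n\rangle-\nu\|G_n\|^2\big)\\&-\frac{\theta}{1-\gamma}\|G_n\|^2-\theta(1-\gamma)\|V_n\|^2 .\end{aligned}\tag{3.6}$$

Let $n\notin\mathcal N$, and write $a=d_n-g_n$ and $e=\psi_n(Ad_n-Ag_n)$. Then $G_n=\sigma(a-e)$ and $\|e\|\le\eta'\|a\|$, so

$$(1+\eta')\langle a-e,a\rangle-\|a-e\|^2=\eta'\|a\|^2+(1-\eta')\langle a,e\rangle-\|e\|^2\ge0 .$$

Thus $\langle G_n,a\rangle\ge\nu\|G_n\|^2$. Since also $\|G_n\|\ge\sigma(1-\eta')\|a\|$, inequality (3.6) gives (3.3). For $n\in\mathcal N$, (3.3) follows from (3.6) and the upper bound on $\|G_n\|$.

The definition of $g_n$ gives $v_n\in Ag_n+N_C(g_n)$. Hence $\langle v_n,g_n-q\rangle\ge0$ for $q\in S$. Summing (3.3) beyond the last element of $\mathcal N$ shows that $\sum_nD_n<\infty$, which completes (3.5). ∎

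The relations (3.5) describe an inexact proximal process of the kind studied in [23]. They are all that the convergence proof uses.

**Lemma 3.3** *Let sequences $z_n,g_n,v_n,\lambda_n$ satisfy (3.5).*

(i) *For each $q\in S$, $\lim_n\|z_n-q\|$ exists and $\sum_n\langle v_n,g_n-q\rangle<\infty$. Both $\{z_n\}$ and $\{g_n\}$ converge weakly to a point $p\in S$.*

(ii) *The convergence is strong if there are $q\in S$ and $K>0$ such that, for all $m,n$,*

$$\langle v_n,g_m-q\rangle+\langle v_m,g_n-q\rangle\ge-K\big(\langle v_n,g_n-q\rangle+\langle v_m,g_m-q\rangle\big).\tag{3.7}$$

*Proof* (i) We have

$$\|z_{n+1}-q\|^2-\|z_n-q\|^2+2\lambda_n\langle v_n,g_n-q\rangle=\lambda_n^2\|v_n\|^2-2\lambda_n\langle v_n,z_n-g_n\rangle .$$

The right side is absolutely summable and $\langle v_n,g_n-q\rangle\ge0$, which proves the first two claims. Since $v_n\to0$ and $z_n-g_n\to0$, Lemmas 2.1 and 2.2 give weak convergence.

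(ii) Translate so that $q=0$, and put $s_n=\sum_{j<n}\lambda_j$. For $s\in[s_n,s_{n+1})$ define

$$z(s)=z_n-(s-s_n)v_n,\qquad v(s)=v_n,\qquad g(s)=g_n .$$

Then $z$ is Lipschitz continuous, $z'=-v$ almost everywhere, and $\|z(s)\|$ has a limit $\rho$. By (3.5) and (i), the nonnegative function

$$\phi=K\langle v,g\rangle+\tfrac12\|v\|^2+\tfrac12\|z-g\|^2$$

is integrable on $[0,\infty)$. Fix $h\ge0$. By (3.7) and Young's inequality, for almost every $s$,

$$\frac{d}{ds}\langle z(s),z(s+h)\rangle=-\langle v(s),z(s+h)\rangle-\langle v(s+h),z(s)\rangle\le\phi(s)+\phi(s+h).$$

Since $v(s)\to0$, we have $z(s+h)-z(s)\to0$, and so $\langle z(s),z(s+h)\rangle\to\rho^2$. Integration from $s$ to $\infty$ gives

$$\langle z(s),z(s+h)\rangle\ge\rho^2-2\int_s^\infty\phi .$$

Consequently,

$$\|z(s+h)-z(s)\|^2\le\|z(s+h)\|^2+\|z(s)\|^2-2\rho^2+4\int_s^\infty\phi .$$

The right side tends to zero as $s\to\infty$, uniformly in $h$. Hence $\{z_n\}$ is a Cauchy sequence. ∎

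**Theorem 3.4** (Strong convergence) *Assume (C2) and (C3), and let $C$ be the ball of a sparsity gauge. Suppose that one of the following holds:*

(a) *$A$ is affine;*

(b) *$A=\Phi^*(I-P_Q)\Phi$, where $Q$ is a closed ball of radius $r\ge0$;*

(c) *$A(C)$ lies in a diffuse subspace $W$, for example a finite-dimensional one.*

*Then the sequences $\{t_n\}$ and $\{g_n\}$ of Algorithm 3.1 converge strongly to a point of $S$, for all starting points. The same holds for $\{z_n\}$ and $\{g_n\}$ whenever (3.5) is satisfied.*

*Proof* By Lemma 3.2 it suffices to prove the last statement. Let $p$ be the weak limit from Lemma 3.3. If $\Omega(p)=1$, then

$$1\le\liminf_n\Omega(g_n)\le\limsup_n\Omega(g_n)\le1,$$

and (G3) gives $g_n\to p$. We may therefore assume that $\Omega(p)<1$.

Write $v_n=Ag_n+b_n$ with $b_n\in N_C(g_n)$. Consider any $q\in S$ with $\Omega(q)<1$. By Lemma 2.4, $Aq$ is orthogonal to $C-q$. Thus both terms on the right of

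$$\langle v_n,g_n-q\rangle=\langle Ag_n,g_n-q\rangle+\langle b_n,g_n-q\rangle\tag{3.8}$$

are nonnegative. Also, $|\langle b_n,g_m-q\rangle|\le K_q\langle b_n,g_n-q\rangle$ by (2.2). So (3.7) follows once we find such a $q$ and a constant $K$ with

$$\langle Ax,x'-q\rangle+\langle Ax',x-q\rangle\ge-K\big(\langle Ax,x-q\rangle+\langle Ax',x'-q\rangle\big)\quad(x,x'\in C).\tag{3.9}$$

*Case (a).* Take $q=p$, and let $M$ be the linear part of $A$. On $C$ we have $\langle Ax,x'-p\rangle=\langle M(x-p),x'-p\rangle$. The inequality $\langle Mw,w\rangle\ge0$, applied to $w=(x-p)+(x'-p)$, is (3.9) with $K=1$.

*Case (b).* The case $r=0$ belongs to (a), so let $r>0$. If $y$ is the center of $Q$, then

$$Ax=m(\|\Phi x-y\|)\,\Phi^*(\Phi x-y),\qquad m(s)=\max\{0,1-r/s\},\quad m(0)=0 .$$

Suppose first that $\|\Phi x-y\|<r$ for some $x\in C$. Shrinking $x$ slightly gives a point $q$ with $\Omega(q)<1$ and $\|\Phi q-y\|<r$. Then $Aq=0$, so $q\in S$. For $x\in C$, put $s=\|\Phi x-y\|$. We have

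$$\langle Ax,x-q\rangle\ge\big(r-\|\Phi q-y\|\big)\,m(s)s,\qquad\|Ax\|\le\|\Phi\|\,m(s)s .$$

Since $C$ is bounded, (3.9) follows.

Suppose instead that $\|\Phi x-y\|\ge r$ on $C$, and take $q=p$. Since $p$ minimizes $f$ on $C$, it also minimizes $\|\Phi x-y\|^2$ on $C$. Lemma 2.4 then gives $\langle\Phi p-y,\Phi(x-p)\rangle=0$ for all $x\in C$. Writing $s=\|\Phi(x-p)\|$ and $s'=\|\Phi(x'-p)\|$, we obtain

$$\langle Ax,x'-p\rangle=\widetilde m(s)\langle\Phi(x-p),\Phi(x'-p)\rangle,\qquad\widetilde m(s)=m\Big(\sqrt{s^2+\|\Phi p-y\|^2}\Big).$$

The function $\widetilde m$ is nonnegative and nondecreasing, so $\widetilde m(s)ss'\le\widetilde m(s)s^2+\widetilde m(s')s'^2$. This gives (3.9) with $K=2$.

*Case (c).* By (2.2), (3.8) and Lemma 3.3(i), all with $q=p$, the series $\sum_j\lambda_j|b_j|_*$ converges. Since $Ag_j\in W$, for $n>m$ we have

$$d_*(z_m-z_n,W)\le\sum_{j\ge m}\lambda_j|b_j|_* .$$

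A continuous seminorm is weakly lower semicontinuous, so the same bound holds with $p$ in place of $z_n$. Hence $d_*(g_m-p,W)\to0$. Since $g_m-p\in C-C$ and $g_m-p\rightharpoonup0$, diffuseness gives $g_m\to p$. ∎

### 3.2 Failure of strong convergence and two characterizations

The counterexamples have the form (1.2), with $\|\Phi\|^2\le L$. The next lemma forces the iterates to follow a prescribed sequence of points.

**Lemma 3.5** *Suppose that $C\cap\Phi^{-1}(Q)\ne\emptyset$. Let $q_k\in C$ with $q_1=0$, and let $f_k,\omega_k\ge0$ and $R>0$ satisfy:*

- **(T1)** *$f(q_k)\le f_k$;*
- **(T2)** *$\|x-q_{k+1}\|^2\le\|x-q_k\|^2+\omega_k$ whenever $x\in C$ and $f(x)\le f_k$;*
- **(T3)** *$\liminf_k\|x-q_k\|\ge R$ for every $x\in S$.*

*Put $\varepsilon_k=f_k+\omega_k+\|q_{k+1}-q_k\|^2$ and $\varepsilon=\sum_k\varepsilon_k$. Then Algorithm 3.1 with $t_0=t_1=0$ satisfies*

$$\min\{\operatorname{dist}(t_n,S),\operatorname{dist}(g_n,S)\}\ge R-K_0\sqrt\varepsilon\qquad(n\ge1),$$

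*where $K_0$ depends only on $L$ and the parameters in (C3).*

*Proof* The letter $K$ denotes constants with this same dependence. A point $x\in S$ satisfies the hypothesis of (T2) for every $k$. Summing (T2) and using (T3), we get $R^2\le\|x-q_k\|^2+\varepsilon$. Thus

$$\operatorname{dist}(q_k,S)\ge R-\sqrt\varepsilon\qquad(k\ge1).\tag{3.10}$$

Define $k(1)=1$. Put $k(n+1)=k(n)+1$ if $f(g_n)\le f_{k(n)}$, and $k(n+1)=k(n)$ otherwise. Let $\mathcal E_n=E_n(q_{k(n)})$, so that $\mathcal E_1=0$.

Fix $n$ and write $k=k(n)$. Since $P_C$ is nonexpansive and $\|Aq_k\|^2\le2Lf_k$,

$$\|g_n-q_k\|\le(1+\overline\psi L)\|d_n-q_k\|+\overline\psi\sqrt{2Lf_k}.$$

It follows that

$$\|t_n-q_k\|^2+\|g_n-q_k\|^2+\|d_n-g_n\|^2\le K(\mathcal E_n+\varepsilon).\tag{3.11}$$

Convexity of $f$ and the inclusion $v_n\in\nabla f(g_n)+N_C(g_n)$ give

$$\langle v_n,g_n-q_k\rangle\ge f(g_n)-f_k .$$

If the index does not advance, the right side is nonnegative. If it advances, the right side is at least $-f_k$. In that case, (T2) at $x=g_n$, (3.4) and Young's inequality give

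$$\begin{aligned}E_{n+1}(q_{k+1})-E_{n+1}(q_k)&\le\omega_k+2\|z_{n+1}-g_n\|\,\|q_{k+1}-q_k\|\\&\le\omega_k+c_0D_n+K\|q_{k+1}-q_k\|^2 .\end{aligned}$$

In both cases, (3.3) and (3.11) yield

$$\mathcal E_{n+1}\le\mathcal E_n+K\big(k(n+1)-k(n)\big)\varepsilon_{k(n)}+K\mathbf 1_{\mathcal N}(n)(\mathcal E_n+\varepsilon).$$

Each $\varepsilon_k$ is added at most once, and $|\mathcal N|\le N_0$. Therefore

$$\mathcal E_n\le(1+K)^{N_0}K(1+N_0)\,\varepsilon .$$

Now combine (3.10) and (3.11). ∎

We next discretize Hundal's curve. Fix $\delta\in(0,1/8]$ and positive integers $m_i$ with $\sum_i\pi^2/(4m_i)\le\delta$. Given an orthonormal sequence $\{h_i\}$, divide the quarter circle from $h_i$ to $h_{i+1}$ into $m_i$ equal arcs. List all division points in order as $c_1=h_1,c_2,c_3,\dots$, and set

$$\delta_k=\|c_{k+1}-c_k\|,\qquad a_k=\frac{c_{k+1}-c_k}{\delta_k}.$$

The numbers $\delta_k$ do not depend on the choice of $\{h_i\}$. On the $i$th quarter circle, $a_k=-\sin\vartheta\,h_i+\cos\vartheta\,h_{i+1}$, where $\vartheta\in(0,\pi/2)$ is the angle of the midpoint of the $k$th arc. Hence

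$$\begin{gathered}c_k\rightharpoonup0,\qquad\sum_k\delta_k^2\le\delta,\qquad\delta_k\le\tfrac12,\\ \langle c_k,a_k\rangle=-\delta_k/2,\qquad\langle c_k,a_l\rangle\ge0\quad(k>l).\end{gathered}\tag{3.12}$$

More precisely, as $k>l$ grows, $\langle c_k,a_l\rangle$ increases to a value at most $1$, then decreases to zero and stays there.

**Theorem 3.6** (Dependence on the ball) *Let $C$ be the ball of (2.1), and fix parameters satisfying (C3).*

(i) *If $\alpha_i\to\infty$ or $\sup_i\beta_i/\alpha_i<\infty$, then Algorithm 3.1 converges strongly for every bounded affine monotone $A$ and all starting points.*

(ii) *Suppose that $\liminf_i\alpha_i<\infty$ and $\limsup_i\beta_i/\alpha_i=\infty$, as is the case for $C=\mathbb B_1^+$. For every $\zeta\in(0,1)$ there are an operator $\Phi:\ell^2\to\ell^2$ with orthonormal rows and a vector $p\in C$ with exactly one nonzero entry such that, for $Q=\{\Phi p\}$ and $t_0=t_1=0$,*

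$$\min\{\operatorname{dist}(t_n,S),\operatorname{dist}(g_n,S)\}\ge(1-\zeta)\|p\|\qquad(n\ge1).\tag{3.13}$$

*When all weights are finite, exactly one of the two hypotheses holds.*

*Proof* (i) If $\alpha_i\to\infty$, then $C$ is compact, so the weak convergence of $\{g_n\}$ is strong. Otherwise, apply Example 2.1 and Theorem 3.4(a).

(ii) Choose disjoint infinite sets $I=\{i_1,i_2,\dots\}$ and $I'$ such that $\alpha_i\le\bar\alpha<\infty$ on $I$ and $\beta_i/\alpha_i\to\infty$ along $I'$. Put

$$h_1=-e_{i_1},\qquad h_l=e_{i_l}\ \ (l\ge2),\qquad R=\frac1{4\bar\alpha},\qquad p=-Rh_1,$$

and form the curve above.

Starting from $\rho_1=\delta$, choose $j_1<j_2<\cdots$ in $I'$ and numbers $\mu_k,\rho_{k+1}$ recursively, so that

$$\frac{\beta_{j_k}}{\alpha_{j_k}}\ge\frac1{\delta_k\rho_k},\qquad\mu_k=\frac{\rho_k}{\alpha_{j_k}},\qquad\rho_{k+1}=\delta_k\mu_k .$$

Then

$$\mu_{k+1}\le\delta_k\mu_k,\qquad\sum_k\mu_k\le\sum_k\alpha_{j_k}\mu_k\le2\delta,\qquad x_{j_k}\ge-\delta_k\mu_k\quad(x\in C).\tag{3.14}$$

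The vectors $\varphi_k=e_{j_k}-\mu_ka_k$ are linearly independent. Let the rows of $\Phi$ be their Gram–Schmidt orthonormalization. Then $L=1$ and $f(x)=\frac12\operatorname{dist}(x-p,\ker\Phi)^2$. Define

$$s_k=R\sum_{l<k}\mu_l\langle c_k,a_l\rangle e_{j_l},\qquad q_k=p+Rc_k+s_k,\qquad f_k=\tfrac12\delta_k^2\mu_k^2 .$$

We have $q_1=0$. All entries of $q_k$ are nonnegative, by (3.12) and the choice of $h_1$. Moreover,

$$\Omega_{\alpha,\beta}(q_k)\le3\bar\alpha R+2R\delta\le1 .$$

Thus $q_k\in C$, and clearly $p\in S$. We verify the hypotheses of Lemma 3.5.

*(T1).* The vector $c_k+\sum_{l\ge1}\mu_l\langle c_k,a_l\rangle e_{j_l}$ is orthogonal to all the $\varphi_l$, so it lies in $\ker\Phi$. By (3.12) and (3.14),

$$f(q_k)\le\frac{R^2}2\sum_{l\ge k}\mu_l^2\langle c_k,a_l\rangle^2\le\frac{R^2}2\Big(\frac14+\frac43\Big)\delta_k^2\mu_k^2\le f_k .$$

*(T2).* Let $x\in C$ and $f(x)\le f_k$. Since $\|\varphi_k\|\le2$, we have $|\langle x-p,\varphi_k\rangle|\le2\delta_k\mu_k$. Hence

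$$\mu_k\langle x-p,a_k\rangle=x_{j_k}-\langle x-p,\varphi_k\rangle\ge-3\delta_k\mu_k .$$

The vectors $s_k$ are supported in $I'$, while $p$ and the $c_k$ are supported in $I$. Using $\|x\|\le1$ and $\|s_k\|\le1$, we obtain

$$\begin{aligned}\|x-q_{k+1}\|^2-\|x-q_k\|^2&=-2R\delta_k\langle x-p,a_k\rangle+\langle s_{k+1}+s_k-2x,\,s_{k+1}-s_k\rangle\\&\le6R\delta_k^2+4\|s_{k+1}-s_k\|=:\omega_k .\end{aligned}$$

*(T3).* For every $x$,

$$\|x-q_k\|\ge\langle q_k-x,c_k\rangle=R+\langle p-x,c_k\rangle\to R .$$

It remains to estimate $\varepsilon$. By the observation after (3.12), the $j_l$th coordinate of $s_k$ has total variation at most $2R\mu_l$ as $k$ varies. So $\sum_k\|s_{k+1}-s_k\|\le4R\delta\le\delta$. It follows that $\varepsilon$ is at most an absolute constant times $\delta$. Neither $R=\|p\|$ nor $K_0$ depends on $\delta$, so Lemma 3.5 gives (3.13) for small $\delta$. ∎

**Remark 3.2** Theorem 3.6(ii) shows that Theorem 3.4 needs (G2). It also needs (G3). Carry out the construction for $\mathbb B_1^+$, and then replace $C$ by the set of vectors supported in $I\cup\{j_k:k\ge1\}$ with

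$$\sum_{i\in I}|x_i|\le\tfrac34,\qquad0\le x_{j_k}\le\mu_k .$$

This set contains $p$ and all $q_k$, lies in $\mathbb B_1$, and satisfies (3.14). The proof therefore applies unchanged. The set is centrally symmetric, so a translate of it is the ball of a gauge satisfying (G1) and (G2).

We now fix the symmetric ball and allow $Q$ to vary.

**Theorem 3.7** (Dependence on the sensing operator) *Let $C=\mathbb B_1$, let $\Phi:\ell^2\to\mathcal H_2$ be bounded and linear, and fix parameters satisfying (C3). For $A$ given by (1.2), the following are equivalent.*

(i) *The subspace $\operatorname{ran}\Phi^*$ is diffuse.*

(ii) *Algorithm 3.1 converges strongly for every nonempty closed convex $Q$ and all starting points.*

(iii) *Algorithm 3.1 with $t_0=t_1=0$ converges strongly for every closed convex $Q$ that meets $\Phi(C)$.*

*If these statements fail, then for each $\zeta\in(0,1)$ there are a closed convex $Q$ and a nonzero $p\in C\cap\Phi^{-1}(Q)$ for which (3.13) holds with $t_0=t_1=0$.*

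*Proof* Theorem 3.4(c) shows that (i) implies (ii), and (ii) clearly implies (iii). It remains to construct $Q$ and $p$ when $W=\operatorname{ran}\Phi^*$ is not diffuse. In this case $\mathcal H_2$ is infinite dimensional, by Lemma 2.5.

*Step 1: the curve.* Take a sequence violating Definition 2.2. Pass to a subsequence whose norms are bounded away from zero, truncate it by Lemma 2.3, and normalize. This gives an orthonormal sequence $\{h_i\}$ with

$$\|h_i\|_1\le\bar\alpha<\infty,\qquad d_*(h_i,W)\to0 .$$

Fix $\delta$. After passing to a further subsequence, we may assume that $d_*(h_i,W)<\delta_k/4$ for every arc $k$ of a quarter circle having $h_i$ as an endpoint. Then $d_*(a_k,W)<\delta_k/2$ for all $k$. Choose $y_k\in\mathcal H_2$ with $\|\Phi^*y_k-a_k\|_\infty\le\delta_k/2$. Put

$$R=\frac1{3\bar\alpha},\qquad p=-Rh_1,\qquad q_k=p+Rc_k .$$

Then $p,q_k\in C$ and $q_1=0$. Condition (T3) holds as in the previous proof.

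*Step 2: auxiliary vectors.* Every infinite-dimensional subspace of $\mathcal H_2$ contains unit vectors $\chi$ with $\|\Phi^*\chi\|_\infty$ arbitrarily small. To see this, take an orthonormal sequence $\{o_j\}$ in the subspace and apply Lemma 2.3 to $\{\Phi^*o_j\}$. Along the resulting subsequence,

$$\|\Phi^*(o_1+\dots+o_N)\|_\infty\le\|\Phi\|+1,\qquad\|o_1+\dots+o_N\|=\sqrt N .$$

We can therefore choose vectors $\chi_k$ recursively, with $\chi_k$ orthogonal to $y_l$ and $\chi_l$ for $l<k$, and with $\|\Phi^*\chi_k\|_\infty\le\delta_k/2$. Their norms can be made as large as we please. Writing

$$w_k=y_k+\chi_k,\qquad\mu_k=\frac{1+\|y_k\|}{\|\chi_k\|},$$

we make them so large that

$$\mu_1\le\delta,\qquad\mu_{k+1}\le\min\Big\{\frac{\mu_k}2,\frac{\delta_k}{2\|w_k\|}\Big\}.$$

Since $\|\Phi^*w_k-a_k\|_\infty\le\delta_k$, every $x\in C$ satisfies

$$|\langle\Phi(x-p),w_k\rangle-\langle x-p,a_k\rangle|\le2\delta_k .\tag{3.15}$$

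*Step 3: the set $Q$.* Define

$$Q=\{w\in\mathcal H_2:\langle w-\Phi p,w_l\rangle\ge-3\delta_l\ \text{ for all }l\},\qquad f_k=2\mu_{k+1}^2 .$$

This set is closed and convex, and it contains $\Phi p$. Let $s_k=\sum_{l>k}\mu_l\chi_l/\|\chi_l\|$, so that $\|s_k\|\le2\mu_{k+1}\le1$.

For $l\le k$ we have $\langle s_k,w_l\rangle=0$, while (3.12) and (3.15) give $\langle\Phi(q_k-p),w_l\rangle\ge-3\delta_l$. For $l>k$ we have

$$\langle s_k,w_l\rangle=1+\|y_l\|+\langle s_k,y_l\rangle\ge1,\qquad\langle\Phi(q_k-p),w_l\rangle\ge-R-2\delta_l .$$

Thus $\Phi q_k+s_k\in Q$, which proves (T1).

If $x\in C$ and $f(x)\le f_k$, then $\operatorname{dist}(\Phi x,Q)\le2\mu_{k+1}$. Therefore

$$\langle\Phi(x-p),w_k\rangle\ge-3\delta_k-2\mu_{k+1}\|w_k\|\ge-4\delta_k .$$

By (3.15), $\langle x-p,a_k\rangle\ge-6\delta_k$, and so

$$\|x-q_{k+1}\|^2-\|x-q_k\|^2=-2R\delta_k\langle x-p,a_k\rangle\le12R\delta_k^2 .$$

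This is (T2). Again $\varepsilon$ is at most an absolute constant times $\delta$, while $R=\|p\|$ and $K_0$ do not depend on $\delta$. Lemma 3.5 gives (3.13). ∎

## 4 Application to compressed sensing

Finite-dimensional computations cannot distinguish weak from strong convergence, so we give consequences for Example 1.1 in place of numerical tests.

**Example 4.1** (Signal recovery) Let $C$ be an $\ell^1$ ball in $\ell^2$, and assume (C3).

- If $Q$ is a singleton or a ball, Algorithm 3.1 converges strongly for every bounded $\Phi$. No injectivity, uniqueness or consistency assumption is needed.
- With finitely many measurements, it converges strongly for every nonempty closed convex $Q$. This includes sign and quantization constraints.
- If $\Phi$ is injective, strong convergence fails for some $Q$. Indeed, $\operatorname{ran}\Phi^*$ is then dense, and the sequence $\{e_i\}$ shows that it is not diffuse.

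Diffuseness is weaker than finite rank. Let the rows of $\Phi$ be the normalized indicators of a partition of $\mathbb N$ into finite sets $F_j$ with $|F_j|\to\infty$. If $\|x\|_1\le2$ and $x$ is within $\zeta$ of $\operatorname{ran}\Phi^*$ in $\|\cdot\|_\infty$, then $|x|\le2\zeta+2/|F_j|$ on $F_j$. A sequence as in Definition 2.2 therefore tends to zero in $\|\cdot\|_\infty$. It also tends to zero in norm, because $\|x\|^2\le\|x\|_1\|x\|_\infty$.

The results extend to the CQ algorithm [2] with constant step size,

$$x_{n+1}=P_C\big(x_n-\psi\,\Phi^*(I-P_Q)\Phi x_n\big),\qquad\|\Phi\|^2\le L .\tag{4.1}$$

**Corollary 4.1**

(i) *Let $C$ be the ball of a sparsity gauge and $0<\psi<2/L$. If $Q$ is a singleton or a closed ball, or if $\operatorname{ran}\Phi^*$ is diffuse, then (4.1) converges strongly.*

(ii) *For $0<\psi\le1/L$, the counterexamples in Theorems 3.6 and 3.7 also hold for (4.1) with $x_1=0$.*

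(iii) *Alternating projections between $\mathbb B_1$ and any closed affine subspace of $\ell^2$ converge strongly. There is a closed affine subspace meeting $\mathbb B_1^+$ for which alternating projections with $\mathbb B_1^+$, started at the origin, do not.*

*Proof* (i) Fix $q\in S$. Since $P_C$ is firmly nonexpansive and $A$ is $1/L$-cocoercive,

$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&\|x_n-q\|^2-\psi(2/L-\psi)\|Ax_n-Aq\|^2\\&-\|x_n-x_{n+1}-\psi(Ax_n-Aq)\|^2 .\end{aligned}$$

Hence $Ax_n-Aq$ and $x_{n+1}-x_n$ are square summable. The sequences

$$z_n=x_n-\psi(Ax_n-Aq),\qquad g_n=x_{n+1},\qquad v_n=\frac{z_n-z_{n+1}}\psi,\qquad\lambda_n=\psi$$

then satisfy (3.5), and Theorem 3.4 applies.

(ii) For $q\in C$, the projected gradient inequality [24, Lemma 2.3] gives

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2\psi\big(f(q)-f(x_{n+1})\big).$$

Define $k(n)$ as in Lemma 3.5, with $g_n=x_{n+1}$. By (T1) and (T2),

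$$\|x_n-q_{k(n)}\|^2\le\sum_k(2\psi f_k+\omega_k).$$

Together with (3.10), this gives the conclusion of Lemma 3.5 for $\{x_n\}$. The constructions then apply unchanged.

(iii) If $\Phi^*\Phi$ is an orthogonal projection, $y\in\operatorname{ran}\Phi$, $Q=\{y\}$ and $\psi=1$, then (4.1) is the method of alternating projections between $C$ and $\{x:\Phi x=y\}$. Every closed affine subspace has this form. Apply (i) and (ii). ∎

**Remark 4.2** The affine subspace in the counterexample has infinite codimension. It therefore does not bear on the question of Bauschke and Borwein [25] about the positive cone and subspaces of finite codimension.

## 5 Conclusions

Under (C3), the unanchored algorithm of [6] converges strongly for compressed sensing on the $\ell^1$ ball, with exact or noisy data. For this model, the anchor is useful for selecting the minimum norm solution but is not needed for strong convergence. With infinitely many sign constraints, or with a general target set and a row space that is not diffuse, the unanchored iterates can stay away from all solutions.

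The results give no convergence rate. For noncompact balls, they also leave two cases undecided: finitely many hard sign constraints with general affine $A$, and the nonnegative ball with finitely many measurements.
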